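# When Mixup Learns Unseen Interactions in Factorization Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorization machines (FMs) must predict interactions between features that never occur together in the training set. Wu et al. proposed MixFM, which creates such co-occurrences by Mixup. We show that, for the squared loss, the success of this idea depends on the self-interaction terms that an FM omits. These terms do not change the model class on binary data, but they do change it on mixed data. When they are retained, every second-order stationary point of a suitably weighted Mixup objective has expected excess risk $O(K\sqrt{m/n}+K^2/d)$. Here $m$, $n$ and $d$ are the number of features, the sample size and the embedding size. The comparison is with any FM, of any embedding size, whose curvature along the data is at most $K$. The result needs no assumption on the inputs and no other regularizer, and both terms are optimal up to constants. When the self-interactions are omitted, as in MixFM, the outcome reverses. On uniform user–item data with $m\log m\ll n\ll m\min(d,\sqrt m)$, every global minimizer is close to a model with no interactions at all. The main tool is a new generalization bound for convex quadratics that is linear in the dimension for every distribution.

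## 1 Introduction

Recommendation data are sparse, and most pairs of features are never observed together. Factorization machines [2] extrapolate to these pairs through inner products of embeddings. Wu et al. [1] proposed to train on such pairs directly. Their method, MixFM, adds convex combinations of examples to the training set, following Mixup [3]. A variant, SMFM, keeps only the most salient combinations.

A mixed example does contain new feature pairs, but its label is artificial. It is therefore unclear why the interactions learned from it should be right. The explanation in [1, Theorem 5.5] is a generalization bound that depends on neither the number of features nor the embedding size. Its proof uses that the second-moment matrix of the pairwise products $x_ix_j$ has rank at most $\binom{\tau}{2}$ for $\tau$-sparse inputs. This step fails: for uniform pairs of $k$ users and $k$ items, $\binom{\tau}{2}=1$ and the rank is $k^2$. Whether Mixup can teach an FM its unseen interactions thus remained open.

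We answer this question for the squared loss. Mixup penalizes the quadratic part of the model along differences of training points. In an ordinary FM this part is indefinite, and large, nearly orthogonal embeddings can memorize the sample at little cost. With self-interactions it is positive semidefinite, and the same penalty controls both overfitting and bad local minima.

Our results are as follows.

- We prove a generalization bound for convex quadratics in terms of their values on the sample (Theorem 5.1). It has no logarithmic factor and no dependence on the embedding size.
- We prove that Mixup with self-interactions learns at every second-order stationary point, under every input distribution (Theorem 5.5). The guarantee extends to saliency-guided selection (Corollary 5.6).
- We prove lower bounds matching both terms of the rate (Theorem 5.7).
- We prove that the original MixFM objective erases unseen interactions at sample sizes where the modified objective learns them (Theorem 5.8).

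## 2 Related Work

**FMs and matrix completion.** The FM bound in [1, Corollary 5.3] is of order $\|V\|_F^2\,\tau\sqrt{d/n}$. For embeddings of unit length it requires $n\gg m^2d$. Lin et al. [4] obtain sample size $\tilde O(dm)$ for a variant of FM under sub-Gaussian input assumptions. Du and Lee [5] treat wide quadratic networks with weight decay, with bounds that depend on fourth moments of the inputs. Models with and without self-interactions are compared in [6].

For user–item data under arbitrary sampling, a max-norm constraint gives the rate $\sqrt{m/n}$ [7], and a smoothed weighted trace norm gives $\sqrt{m\log m/n}$ [8]. Ledent et al. [9] extend weighted trace-norm bounds to side information. These results concern global minimizers under norms designed for the problem. Ours covers arbitrary feature vectors and all second-order stationary points, with Mixup as the only regularizer.

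**Mixup.** Approximate regularizers for Mixup are derived in [10], [11]. Its benefits under particular data models are proved in [12], [13]. We know of no earlier distribution-free excess-risk guarantee for FMs trained by Mixup.

**Techniques.** Positivity is known to act as a regularizer under conditions on the design [14], [15]. Theorem 5.1 needs no such conditions. Its proof draws on Lewis's change of density [16], the leave-one-out bound for leverage scores [17], rank-one barrier updates [18], offset Rademacher averages [19], and the usual proof of the contraction principle [20]. The random test direction in Lemma 5.4 comes from the analysis of low-rank MaxCut relaxations by Mei et al. [21].

## 3 Preliminaries

### 3.1 Factorization Machines

The examples $(x^a,y^a)$, $a=1,\dots,n$, are i.i.d. from a distribution on $\mathbb R^m\times[-1,1]$. We write $P_n$ for the empirical distribution and its averages, and $\bar x=P_nx$. The risk and empirical risk are
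$$R(f)=\mathbb E(f(x)-y)^2,\qquad \hat R(f)=P_n(f(x)-y)^2 .$$
At test time, predictions are clipped to $[f]=\max(-1,\min(1,f))$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

An FM with embedding size $d$ is
$$g(x)=w_0+w^\top x+\sum_{i<j}\langle v_i,v_j\rangle x_ix_j, \tag{1}$$
where $v_1,\dots,v_m$ are the rows of $V\in\mathbb R^{m\times d}$. A *user–item input* is the concatenation of two one-hot vectors.

### 3.2 Mixup

Draw $a,b$ uniformly from $\{1,\dots,n\}$ and $\lambda\in[0,1]$ from a mixing law, all independently. Let $\nu_{\rm mix}$ be the law of $\lambda(x^a,y^a)+(1-\lambda)(x^b,y^b)$. For $\eta\in(0,1]$, define
$$\nu=(1-\eta)P_n+\eta\,\nu_{\rm mix},\qquad J(f)=\mathbb E_\nu(f(x)-y)^2. \tag{2}$$
MixFM draws $n'$ new mixed examples in each epoch. Its mean objective is (2) for the model (1), with $\eta=n'/(n+n')$. The default in [1] is $\eta=1/2$.

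Put $\mu_1=\mathbb E\lambda(1-\lambda)$ and $\mu_2=\mathbb E\lambda^2(1-\lambda)^2$. We assume throughout that $0<\mu_1\le6\mu_2$. This holds for every $\mathrm{Beta}(\alpha,\alpha)$ law, where $\mu_1/\mu_2=2(2\alpha+3)/(\alpha+1)$. Replacing $\lambda$ by $\max(\lambda,1-\lambda)$, as in [1], changes neither moment.

The *mixing strength* is
$$s=\eta\mu_2 .$$
It can be tuned through $n'$ or through $\alpha$. With uniform $\lambda$, every $s\in(0,1/30]$ is available.

## 4 Methodology

### 4.1 MixFM⁺

An FM⁺ is a function
$$f(x)=w_0+w^\top x+q_V(x),\qquad q_V(x)=\tfrac12\|V^\top x\|^2. \tag{3}$$
It differs from (1) by the self-interactions $\frac12\sum_i\|v_i\|^2x_i^2$. On binary inputs these are absorbed by $w$. Hence (1) and (3) describe the same predictors on categorical data, with the same parameter count and evaluation cost. They differ at mixed inputs.

**Definition 4.1 (MixFM⁺).** A MixFM⁺ solution is an FM⁺ whose parameters $(w_0,w,V)$ form a second-order stationary point of $J$. That is, the gradient is zero and the Hessian is positive semidefinite.

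Every local minimum is a solution. A global minimum exists: the $L^2(\nu)$ seminorm is a norm on quadratics restricted to the affine hull of the sample, and the restricted models form a closed set.

For a quadratic polynomial $f$ with homogeneous quadratic part $Q$, define its *curvature* and *empirical curvature* by
$$K(f)^2=\mathbb E\,Q(x-x')^2,\qquad \hat K(f)^2=\frac1{n^2}\sum_{a,b}Q(x^a-x^b)^2,$$
where $x'$ is an independent copy of $x$. For fixed $f$, we have $\mathbb E\hat K(f)^2\le K(f)^2$. If inputs are binary with at most $\tau$ active features, then an FM⁺ satisfies
$$K(f)\le2\tau^2\max_i\|v_i\|^2. \tag{4}$$

### 4.2 SMFM⁺

We use the saliency of [1] in the form $(\partial\mathcal L/\partial f)\cdot f$, which equals $2(f-y)f$ for the squared loss. For a uniform first parent $a$, draw $p$ independent mixed examples and keep the most salient under $f$. Let $\nu_f$ be the law of the kept example.

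An *SMFM⁺ solution* is an FM⁺ $f$ that is second-order stationary for the squared loss under $(1-\eta)P_n+\eta\nu_f$, with this distribution held fixed.

## 5 Theoretical Results

The proofs are in Section 7.

### 5.1 Generalization Bound for Convex Quadratics

Write $z=(1,x)\in\mathbb R^{m+1}$ and $f_{u,W}(x)=u^\top z+z^\top Wz$.

**Theorem 5.1.** *For every distribution, every $n\ge3$ and every $\rho>0$,*
$$\mathbb E\sup_{u,\;W\succeq0}\Big\{R([f_{u,W}])-\hat R([f_{u,W}])-\rho\,P_n\big[(u^\top z)^2+(z^\top Wz)^2\big]\Big\}\le C\,\frac mn\Big(1+\frac1\rho\Big).$$

The matrix $W$ has about $m^2/2$ free entries and no constraint on its rank or norm. Positivity alone makes the bound linear in $m$.

**Corollary 5.2.** *Under the same conditions, with the supremum over FM⁺ models of all embedding sizes,*
$$\mathbb E\sup_f\Big\{R([f])-\hat R(f)-\rho\big(1+\hat R(f)+\hat K(f)^2\big)\Big\}\le C\,\frac mn\Big(1+\frac1\rho\Big).$$

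### 5.2 Generalization Bound for MixFM⁺

Mixup supplies the penalty that Corollary 5.2 requires.

**Lemma 5.3.** *Every polynomial $f$ of degree at most two satisfies*
$$\big|J(f)-\hat R(f)-s\hat K(f)^2\big|\le84s\,\hat R(f)+\tfrac s2\hat K(f)^2 .$$

The same penalty limits how bad a stationary point can be, through the next lemma.

**Lemma 5.4.** *Let $J_\pi$ be the squared loss under a distribution $\pi$ with bounded support. Let $f$ be an FM⁺ with embedding matrix $V\in\mathbb R^{m\times d}$ that is second-order stationary for $J_\pi$. Let $f^*$ be an FM⁺ with embedding matrix $U$ of any width. Then, for every $x_0\in\mathbb R^m$,*
$$J_\pi(f)\le J_\pi(f^*)+\frac4d\,\mathbb E_\pi\big[q_V(x-x_0)\,q_U(x-x_0)\big].$$

Together these give the main result.

**Theorem 5.5.** *Fix any distribution on $\mathbb R^m\times[-1,1]$ and any $d\ge1$. Let $\hat f$ be any measurably chosen MixFM⁺ solution with embedding size $d$. Let $f^*$ be any FM⁺, of any embedding size, and let $K\ge\max\{1,K(f^*)\}$. Then*
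$$\mathbb E\,R([\hat f])\le R(f^*)+C\Big(sK^2+\frac{m}{sn}+\frac{K^2}{sd^2}\Big). \tag{5}$$
*In particular, for $s=\min\{1/30,\;K^{-1}\sqrt{m/n}+1/d\}$,*
$$\mathbb E\,R([\hat f])\le R(f^*)+C\Big(K\sqrt{\frac mn}+\frac{K^2}{d}\Big). \tag{6}$$

**Remark 1.** Excess risk $\varepsilon$ is reached with $O(K^2m/\varepsilon^2)$ examples and any embedding size $d\ge CK^2/\varepsilon$. The required embedding size does not grow with $m$ or $n$, and a larger one never worsens the bound. No sparsity, boundedness or independence of the features is assumed.

**Remark 2.** A rank-$r$ matrix with entries in $[-1,1]$ has a factorization with $\|v_i\|^2\le\sqrt r$ [22]. By (4), on user–item data under arbitrary sampling, every solution competes with all such matrices up to $O(\sqrt{rm/n}+r/d)$.

**Corollary 5.6.** *If $\hat f$ is almost surely an SMFM⁺ solution, then (5) and (6) hold with $C$ depending only on $p$ and $\mu_2$.*

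### 5.3 Lower Bounds

For $K\ge1$ and $m\ge2$, let $\mathcal P(m,K)$ be the following family of distributions. The inputs are user–item inputs in $\{0,1\}^m$, the labels are $\pm1$, and the regression function is an FM⁺ of curvature at most $K$. Let $R^*$ denote the Bayes risk.

**Theorem 5.7.**

*(a) Suppose $K^2m\le n\le m^3/K^2$. Every learning algorithm has expected risk at least $R^*+cK\sqrt{m/n}$ on some distribution in $\mathcal P(m,K)$.*

*(b) Suppose $K^2\le d\le cm$. On some distribution in $\mathcal P(m,K)$, every FM or FM⁺ of embedding size $d$, clipped or not, has risk at least $R^*+cK^2/d$.*

In these ranges, no method that outputs an FM of embedding size $d$ improves on (6) by more than a constant factor.

### 5.4 MixFM Erases Unseen Interactions

**Theorem 5.8.** *Let the input be a uniform pair $(i,j)$ of $k\ge2$ users and $k$ items. Let $y=Y_{ij}$ for a fixed $Y\in[-1,1]^{k\times k}$. Suppose*
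$$n\ge Ck\log k,\qquad \delta:=\frac{n}{kd}+\frac{n^2}{k^3}\le c .$$
*With probability at least $1-1/k$, the following holds for all mixing laws and all $\eta$ such that $\eta\le1/2$ or $s\le1/168$. Every global minimizer $g$ of $J$ over the ordinary FMs (1) of embedding size $d$ satisfies*
$$\min_{\alpha,\beta\in\mathbb R^k}\frac1{k^2}\sum_{i,j}\big(g(i,j)-\alpha_i-\beta_j\big)^2\le C\sqrt\delta. \tag{7}$$
*If $Y$ is the outer product of two sign vectors that each sum to zero, then also $R([g])\ge1/3$.*

**Remark 3.** Take such a rank-one $Y$ and $d=\lceil\sqrt k\rceil$. MixFM has constant risk for every $n$ between $Ck\log k$ and $ck^{3/2}$. By (4), the target has curvature at most $8$, so MixFM⁺ has expected risk $O(\sqrt{k/n}+k^{-1/2})$. Almost all user–item pairs are unobserved in this range. The two methods therefore give opposite outcomes on unseen interactions, although their model classes agree on all real inputs.

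## 6 Conclusion

Mixup alone lets a factorization machine learn unseen interactions at the optimal rate, provided that self-interactions are kept when the model is evaluated at mixed inputs. Without them, the objective prefers to memorize the observed pairs and predict additively elsewhere.

Our guarantees are for the squared loss, in expectation, at exact stationary points. We do not treat the logistic loss used in [1]. Theorem 5.8 concerns minimizers of the objective without weight decay or early stopping, so it does not contradict the experiments reported there.

## 7 Detailed Proofs

### Proof of Theorem 5.1

The main step is to dominate a signed sum of rank-one matrices by an independent sample, after discarding a few terms adaptively.

**Lemma 7.1.** *Let $z_t,z'_t,z''_t$, $1\le t\le T$, be i.i.d. random vectors in $\mathbb R^N$, and let $\sigma_t$ be independent uniform signs. Fix $\epsilon>0$ and put $S=\epsilon I+\sum_tz'_tz_t'^\top$. There are random numbers $\alpha_t,\beta_t\ge0$ and indicators $\chi_t$, with $\chi_t$ determined by the vectors and $\sigma_1,\dots,\sigma_{t-1}$, such that*
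$$\sum_t\sigma_t\chi_tz_tz_t^\top\preceq\epsilon I+\sum_t\alpha_tz'_tz_t'^\top+\sum_t\beta_tz''_tz_t''^\top \tag{8}$$
*and, with $\zeta=\sum_t\sigma_t\chi_tz_t$,*
$$\mathbb E\sum_t(\alpha_t^2+\beta_t^2)\le257N,\qquad \mathbb E\sum_t(1-\chi_t)\le70N,\qquad \mathbb E\,\zeta^\top S^{-1}\zeta\le2N .$$

*Proof.* **Step 1: the initial matrix.** Let $W_0\succ0$ be the unique maximizer of
$$\log\det W-\epsilon\operatorname{tr}W-\tfrac12\sum_t(z_t'^\top Wz'_t)^2 .$$
Put $\ell_0(z)=z^\top W_0z$ and $\alpha_t=\ell_0(z'_t)$. The optimality condition is
$$W_0^{-1}=\epsilon I+\sum_t\alpha_tz'_tz_t'^\top. \tag{9}$$
Multiplying by $W_0$ and taking traces gives $\sum_t\alpha_t^2\le N$.

Let $z$ be a fresh copy of the vectors. Let $W_+$ be the maximizer after $z$ is added to the sample, with coefficients $\alpha_t^+$ and $\ell_+=z^\top W_+z$. Then $\ell_+^2+\sum_t(\alpha_t^+)^2\le N$, so exchangeability gives $\mathbb E\ell_+^2\le N/(T+1)$. Subtract the two optimality conditions and take the inner product with $W_0-W_+$:
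$$\operatorname{tr}(W_+^{-1}W_0)+\operatorname{tr}(W_0^{-1}W_+)-2N=\ell_+\big(\ell_0(z)-\ell_+\big)-\sum_t(\alpha_t^+-\alpha_t)^2 .$$
The left side is $\sum_j(\theta_j-1)^2/\theta_j$, where the $\theta_j>0$ are the eigenvalues of $W_+^{-1}W_0$.

Suppose $z\ne0$ and $\omega=\ell_0(z)/\ell_+>1$. Some $\theta_j$ is at least $\omega$, so $(\omega-1)^2/\omega\le\ell_+^2(\omega-1)$, that is, $1-1/\omega\le\ell_+^2$. Thus either $\ell_0(z)\le2\ell_+$ or $\ell_+^2>1/2$. In all cases $\min\{1,\ell_0(z)^2\}\le4\ell_+^2$, and therefore
$$T\,\mathbb E\min\{1,\ell_0(z)^2\}\le4N. \tag{10}$$

Similarly, put $\ell_S(z)=z^\top S^{-1}z$. By exchangeability, $\ell_S(z)/(1+\ell_S(z))=z^\top(S+zz^\top)^{-1}z$ has mean at most $N/(T+1)$. Hence
$$T\,\mathbb E\min\{1,\ell_S(z)\}\le2N. \tag{11}$$
The set $G=\{z:\ell_0(z)\le1,\ \ell_S(z)\le1\}$ therefore satisfies $T\Pr(z\notin G)\le6N$.

**Step 2: the updates.** Start from $B_0=W_0^{-1}$. Given $B_{t-1}\succ0$, define
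$$\ell_t(z)=z^\top B_{t-1}^{-1}z,\qquad \psi_t(z)=\mathbf 1_G(z)\min\{\ell_t(z),\tfrac12\},$$
$$\beta_t=4\psi_t(z''_t),\qquad \chi_t=\mathbf 1\{z_t\in G,\ \ell_t(z_t)\le\tfrac12\},$$
$$B_t=B_{t-1}+\beta_tz''_tz_t''^\top-\sigma_t\chi_tz_tz_t^\top .$$
Then $B_t\succeq B_{t-1}/2\succ0$. Positivity of $B_T$, together with (9), proves (8).

**Step 3: the total cost.** The function $\psi_t$ is independent of $z_t$ and $z''_t$, so
$$\Gamma:=\sum_t\mathbb E\,\psi_t(z''_t)^2=\sum_t\mathbb E\,\psi_t(z_t)^2 .$$
By the matrix determinant lemma, adding $\beta_tz''_tz_t''^\top$ raises $\log\det$ by at least
$$\log\big(1+4\psi_t(z''_t)^2\big)\ge\tfrac83\,\psi_t(z''_t)^2 .$$
The signed term then changes $\log\det$ by $\log(1-\sigma_t\ell)$, where $0\le\ell\le\psi_t(z_t)$ and $\ell$ does not depend on $\sigma_t$. The mean over $\sigma_t$ is
$$\tfrac12\log(1-\ell^2)\ge-\tfrac23\,\psi_t(z_t)^2 .$$
Summing over $t$ gives $\mathbb E[\log\det B_T-\log\det B_0]\ge2\Gamma$.

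On the other hand, concavity gives
$$\log\det B_T-\log\det B_0\le\operatorname{tr}\big(W_0(B_T-B_0)\big)=\sum_t\beta_t\ell_0(z''_t)-\sum_t\sigma_t\chi_t\ell_0(z_t).$$
The right side is at most $3T$ and each increment of $\log\det$ is at least $-\log2$, so all these expectations are finite. The last sum has mean zero. Since $\beta_t=0$ unless $z''_t\in G$, Cauchy–Schwarz and (10) give $2\Gamma\le4\sqrt\Gamma\sqrt{4N}$. Hence $\Gamma\le16N$.

It follows that $\mathbb E\sum_t\beta_t^2=16\Gamma\le256N$. Next, $1-\chi_t\le\mathbf 1\{z_t\notin G\}+4\psi_t(z_t)^2$, so $\mathbb E\sum_t(1-\chi_t)\le70N$. Finally, given the vectors, the summands of $\zeta$ are martingale differences. By (11),
$$\mathbb E\,\zeta^\top S^{-1}\zeta=\sum_t\mathbb E\,\chi_t\ell_S(z_t)\le2N. \qquad\square$$

We now prove the theorem. Let $N=m+1$ and $T=\lfloor n/3\rfloor\ge n/5$.

The empirical risk is the average of the empirical risks of all $T$-element subsamples. By convexity of the supremum and exchangeability, it suffices to bound the expression with one fixed subsample in its place. Call that subsample $(z_t,y_t)_{t\le T}$. Choose two further disjoint subsamples $(z'_t)$ and $(z''_t)$, and decrease the penalty to $\rho\,\Omega/n$, where
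$$\Omega=\sum_t\big[(u^\top z'_t)^2+(z_t'^\top Wz'_t)^2+(z_t''^\top Wz''_t)^2\big].$$

Put $h_t=u^\top z_t+z_t^\top Wz_t$ and $\phi_t(h)=([h]-y_t)^2$. Each $\phi_t$ is $4$-Lipschitz with values in $[0,4]$. Symmetrization, conditional on $(z'_t)$ and $(z''_t)$, bounds the quantity in the theorem by $2Z_0/T$, where $\kappa=\rho/10$ and
$$Z_\epsilon=\mathbb E\sup_{u,\,W\succeq0}\Big\{\sum_t\sigma_t\phi_t(h_t)-\kappa\Omega-\kappa\epsilon\|u\|^2-4\epsilon\operatorname{tr}W\Big\}.$$
By monotone convergence, $Z_\epsilon\uparrow Z_0$ as $\epsilon\downarrow0$. Fix $\epsilon>0$ and apply Lemma 7.1.

We replace $\sigma_t\phi_t(h_t)$ by $4\sigma_t\chi_th_t$, in the order $t=1,\dots,T$. At step $t$, condition on the data and on all signs except $\sigma_t$. Neither $\chi_t$ nor the sum $F$ of the other terms depends on $\sigma_t$, because the later terms have not yet been replaced. If $\chi_t=0$, the replacement costs at most $4$. If $\chi_t=1$, it costs nothing: writing $\theta=(u,W)$,
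$$\mathbb E_{\sigma_t}\sup_\theta\{F+\sigma_t\phi_t(h_t)\}\le\tfrac12\sup_{\theta,\theta'}\big\{F(\theta)+F(\theta')+4|h_t(\theta)-h_t(\theta')|\big\}=\mathbb E_{\sigma_t}\sup_\theta\{F+4\sigma_th_t\}.$$

After all replacements, (8) and $W\succeq0$ bound the expression inside the supremum by
$$4u^\top\zeta-\kappa u^\top Su+\sum_t\big[4\alpha_tz_t'^\top Wz'_t-\kappa(z_t'^\top Wz'_t)^2\big]+\sum_t\big[4\beta_tz_t''^\top Wz''_t-\kappa(z_t''^\top Wz''_t)^2\big].$$
Completing squares bounds this by $\frac4\kappa\big(\zeta^\top S^{-1}\zeta+\sum_t(\alpha_t^2+\beta_t^2)\big)$. Thus $Z_\epsilon\le280N+1036N/\kappa$ for every $\epsilon>0$, which proves the theorem. ∎

### Proof of Corollary 5.2

Write $f=f_{u,W}$, where $W\succeq0$ is defined by $z^\top Wz=q_V(x-\bar x)$. The function $q_V^2$ is convex. Two applications of Jensen's inequality give
$$\mathbb E_\nu\,q_V(x-\bar x)^2\le P_n\,q_V(x-\bar x)^2\le\hat K(f)^2. \tag{12}$$
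Since $u^\top z=(f-y)+y-q_V(x-\bar x)$, we also have $P_n(u^\top z)^2\le3(\hat R(f)+1+\hat K(f)^2)$. Apply Theorem 5.1 with $\rho/4$, and use $\hat R([f])\le\hat R(f)$. ∎

### Proof of Lemma 5.3

Let $r_a=f(x^a)-y^a$. The residual of $f$ at a mixed example is exactly
$$e-\lambda(1-\lambda)\,Q(x^a-x^b),\qquad e=\lambda r_a+(1-\lambda)r_b. \tag{13}$$
For each $\lambda$, the mean of $e^2$ over $a,b$ lies between $(1-2\lambda(1-\lambda))\hat R$ and $\hat R$. Square (13) and apply Cauchy–Schwarz to the cross term. This gives
$$|J-\hat R-s\hat K^2|\le2\eta\mu_1\big(\hat R+\hat R^{1/2}\hat K\big)\le12s\hat R+12s\hat R^{1/2}\hat K .$$
Finally, $12\hat R^{1/2}\hat K\le72\hat R+\hat K^2/2$. ∎

### Proof of Lemma 5.4

Put $\xi=x-x_0$ and $r=f(x)-y$. For $\Delta\in\mathbb R^{m\times d}$, the models
$$f+q_{V+t\Delta}(\xi)-q_V(\xi)=f+t\,\xi^\top V\Delta^\top\xi+\tfrac{t^2}2\|\Delta^\top\xi\|^2$$
follow a smooth curve in parameter space. First-order stationarity makes $r$ orthogonal in $L^2(\pi)$ to all affine functions. Taking $\Delta=V$ shows that $r$ is also orthogonal to $q_V(\xi)$. Hence
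$$J_\pi(f^*)-J_\pi(f)\ge2\,\mathbb E_\pi[r(f^*-f)]=2\,\mathbb E_\pi[r\,q_U(\xi)].$$

Second-order stationarity gives, for every $\Delta$,
$$\mathbb E_\pi\big[(\xi^\top V\Delta^\top\xi)^2+r\|\Delta^\top\xi\|^2\big]\ge0 .$$
Take $\Delta=UZ$, where $Z$ has $d$ columns and independent $\mathcal N(0,1/d)$ entries. Then $\Delta^\top\xi\sim\mathcal N(0,2q_U(\xi)I_d/d)$. Averaging over $Z$ yields
$$\frac4d\,\mathbb E_\pi[q_V(\xi)q_U(\xi)]+2\,\mathbb E_\pi[r\,q_U(\xi)]\ge0 .$$
Combining the two inequalities proves the lemma. ∎

### Proof of Theorem 5.5

Clipped predictors have risk at most $4$. We may therefore assume $s\le1/168$, $n\ge3$ and $R(f^*)\le4$, since (5) is otherwise trivial. Write $\hat K=\hat K(\hat f)$ and $\hat K_*=\hat K(f^*)$.

Lemma 5.4 with the zero comparator gives $J(\hat f)\le J(0)\le1$. Lemma 5.3 then gives $\hat R(\hat f)\le2$ and
$$\hat R(\hat f)+\tfrac s2\hat K^2\le J(\hat f)+168s .$$
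Next apply Lemma 5.4 with $f^*$ and $x_0=\bar x$. By Cauchy–Schwarz and (12),
$$J(\hat f)\le J(f^*)+\frac4d\hat K\hat K_*\le J(f^*)+\frac s4\hat K^2+\frac{16\hat K_*^2}{sd^2}.$$
Lemma 5.3 also gives $J(f^*)\le(1+84s)\hat R(f^*)+\frac32s\hat K_*^2$. Combining these bounds and taking expectations,
$$\mathbb E\Big[\hat R(\hat f)+\frac s4\hat K^2\Big]\le R(f^*)+504s+\frac32sK^2+\frac{16K^2}{sd^2}.$$
Corollary 5.2 with $\rho=s/4$, together with $\hat R(\hat f)\le2$, proves (5).

If $K^{-1}\sqrt{m/n}+1/d\le1/30$, then (6) follows by substitution. Otherwise $K\sqrt{m/n}+K^2/d>1/30$, and (6) is trivial. ∎

### Proof of Corollary 5.6

As the constant may depend on $\mu_2$, we may assume $\eta\le1/2$, $n\ge3$ and $R(f^*)\le4$. Let $\pi=(1-\eta)P_n+\eta\nu_{\hat f}$. Lemma 5.4 gives $J_\pi(\hat f)\le1$, so $\hat R(\hat f)\le2$.

An example with residual $r$ has saliency between $2(r^2-|r|)$ and $2(r^2+|r|)$. The residuals of the first and the selected candidate therefore satisfy $|r_{\rm first}|\le|r_{\rm sel}|+1$. By (13), averaging over the mixing only,
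$$\mu_2\hat K^2\le2\hat R(\hat f)+2\,\mathbb E r_{\rm first}^2\le8+4\,\mathbb E r_{\rm sel}^2 .$$
Hence $J_\pi(\hat f)\ge\hat R(\hat f)+\frac s4\hat K^2-4\eta$.

A union bound over the candidates shows that $\nu_{\hat f}\le p\,\nu_{\rm mix}$ as measures. Lemma 5.4, (12) and (13) now give
$$J_\pi(\hat f)\le\hat R(f^*)+2p\eta\big(\hat R(f^*)+\mu_2\hat K_*^2\big)+\frac{4p}d\hat K\hat K_* .$$
The last term is at most $\frac s8\hat K^2+32p^2\hat K_*^2/(sd^2)$. Take expectations, use $\eta=s/\mu_2$, and apply Corollary 5.2 with $\rho=s/8$. ∎

### Proof of Theorem 5.7

Take $k=\lfloor m/2\rfloor\ge m/3$ users and $D\le k$ items, with uniform pairs. For $E\in\{\pm1\}^{k\times D}$, let
$$\mathbb E[y\mid i,j]=\gamma E_{ij},\qquad \gamma=\frac{K}{8\sqrt D}.$$
Embed item $j$ as $\sqrt{K/8}\,e_j\in\mathbb R^D$, and user $i$ as $\sqrt{K/(8D)}$ times row $i$ of $E$. These embeddings realize the regression function and have squared norm $K/8$. By (4), the distribution lies in $\mathcal P(m,K)$ whenever $\gamma\le1$. A prediction whose sign differs from $E_{ij}$ has excess loss at least $\gamma^2$ at $(i,j)$.

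**(a)** We use Assouad's method. Let $D=\lceil\frac13K\sqrt{n/m}\rceil$. The assumptions give $K^2/3\le D\le k$ and $D\le\frac43K\sqrt{n/m}$. In particular, $\gamma^2\le3/64$. If two matrices $E$ differ in one entry, the Kullback–Leibler divergence between their sample laws is
$$\frac n{kD}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{2.1\,nK^2}{64\,kD^2}\le1 .$$
By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. For uniform $E$, every algorithm therefore misses each sign with probability at least $(1-2^{-1/2})/2>1/8$. Its average excess risk is at least $\gamma^2/8\ge cK\sqrt{m/n}$.

**(b)** Let $D=C_0d$ for a large integer constant $C_0$. Then $D\le k$ if $c$ is small, and $\gamma\le1/8$. The $kD$ predictions of an FM are polynomials of degree at most two in at most $5kd$ parameters.

By Warren's theorem, in the form given in [23], $L\ge M$ polynomials of degree at most two in $M$ variables have at most $(16eL/M)^M$ sign patterns in $\{-,0,+\}^L$. For large $C_0$, FMs thus have fewer than $e^{kD/8}$ patterns. By Hoeffding's inequality, a uniform $E$ agrees with a given pattern in more than three quarters of the entries with probability at most $e^{-kD/8}$.

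Some $E$ therefore disagrees with every FM in at least a quarter of the entries. Clipping preserves signs, so the excess risk is at least $\gamma^2/4=K^2/(256C_0d)$. ∎

### Proof of Theorem 5.8

We first show that an ordinary FM can fit arbitrary values on a sparse set of pairs while keeping its other interactions small.

**Lemma 7.2.** *Consider a bipartite graph on $k$ users and $k$ items with degrees at most $D$, where $D\ge1$ and $d\ge2D+6$. For any real numbers $h_{ij}$ on its edges, there is $V\in\mathbb R^{2k\times d}$ whose user–item inner products equal $h_{ij}$ on all edges, and*
$$\|VV^\top\|_F^2\le18\Big(D+\frac kd\Big)H,\qquad H=\sum_{ij}h_{ij}^2 .$$

*Proof.* Write $\partial i$ and $\partial j$ for neighborhoods. Put $\omega_i=(\sum_jh_{ij}^2)^{1/4}$. Give users with $\omega_i=0$ the zero embedding and remove them. Put $b_{ij}=h_{ij}^2/\omega_i^2$. Then
$$\sum_jb_{ij}=\omega_i^2,\qquad \sum_i\omega_i^4=H,\qquad \Big(\sum_i\omega_i^2\Big)^2\le kH .$$

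Draw independent $\zeta_i\sim\mathcal N(0,I_d/d)$ and embed user $i$ as $u_i=\omega_i\zeta_i$. Then
$$\mathbb E\sum_{i,i'}\langle u_i,u_{i'}\rangle^2\le(3+k/d)H .$$

For $O\subseteq\partial j$, let $v_{j,O}$ be the minimum-norm solution of $\langle u_i,v\rangle=h_{ij}$, $i\in O$. Embed item $j$ as $v_j=v_{j,\partial j}$. By the law of a quadratic form in an inverse Wishart matrix [24], $\|v_{j,O}\|^2$ is distributed as $d\sum_{i\in O}b_{ij}$ divided by a chi-squared variable with $d-|O|+1$ degrees of freedom. Consequently,
$$\mathbb E\|v_{j,O}\|^4=\frac{d^2\big(\sum_{i\in O}b_{ij}\big)^2}{(d-|O|-1)(d-|O|-3)}\le4\Big(\sum_{i\in O}b_{ij}\Big)^2 .$$

Fix items $j,l$, and let $O=\partial j\cap\partial l$ and $L=\operatorname{span}\{\zeta_i:i\in O\}$. The projections of $v_j,v_l$ onto $L$ are $v_{j,O},v_{l,O}$. If $j\ne l$, then given $(\zeta_i)_{i\in O}$, their components in $L^\perp$ are independent and orthogonally invariant. If $j=l$, these components vanish. Since $\dim L^\perp\ge d/2$,
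$$\begin{aligned}\mathbb E\langle v_j,v_l\rangle^2&\le\mathbb E\|v_{j,O}\|^2\|v_{l,O}\|^2+\frac2d\,\mathbb E\|v_j\|^2\|v_l\|^2\\&\le4\sum_{i,i'\in O}b_{ij}b_{i'l}+\frac8d\Big(\sum_ib_{ij}\Big)\Big(\sum_ib_{il}\Big).\end{aligned}$$

Summed over $j,l$, the second term is at most $8kH/d$. The first becomes $4\sum_{i,i'}t_{ii'}t_{i'i}\le4\sum_{i,i'}t_{ii'}^2$, where $t_{ii'}=\sum_{j\in\partial i\cap\partial i'}b_{ij}$. We have $t_{ii'}\le\omega_i^2$ and $\sum_{i'}t_{ii'}\le D\omega_i^2$, so this is at most $4DH$.

Finally,
$$\|VV^\top\|_F^2=\Big\|\sum_iu_iu_i^\top+\sum_jv_jv_j^\top\Big\|_F^2\le2\sum_{i,i'}\langle u_i,u_{i'}\rangle^2+2\sum_{j,l}\langle v_j,v_l\rangle^2 .$$
Its mean is at most $2(3+4D+9k/d)H$, so some realization satisfies the claim. $\square$

In the rest of the proof, $\|\cdot\|_n$ denotes the root mean square of a vector or matrix indexed by training examples.

**Step 1: the sample.** Let $\xi^a=x^a-\bar x$ and $\hat\Sigma=n^{-1}\sum_a\xi^a\xi^{a\top}$. Let $\Pi$ be the orthogonal projection onto vectors whose user part and item part each sum to zero. We claim that, with probability at least $1-1/k$:

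1. every user and every item occurs at most $D=2n/k$ times;
2. $\hat\Sigma\succeq\Pi/(6k)$.

By Chernoff's bound, the first property fails with probability at most $2ke^{-n/(3k)}$. For the second, note that $n\hat\Sigma\succeq\sum_{t\le n/2}X_t$, where
$$X_t=\tfrac12(x^{2t-1}-x^{2t})(x^{2t-1}-x^{2t})^\top .$$
These matrices are independent and positive semidefinite, with norm at most $2$ and mean $\Pi/k$. By the matrix Chernoff bound [25] on the range of $\Pi$, their sum dominates half its mean except with probability $2k\exp(-\lfloor n/2\rfloor/(16k))$. The claim follows from $n\ge Ck\log k$.

Fix a sample with both properties. The first gives $P_nxx^\top\preceq4I/k$, and the hypotheses give $d\ge2D+6$. Let $h\in\mathbb R^n$ take equal values on repeated inputs. Apply Lemma 7.2 to the graph of observed pairs, and let $A_h$ be the resulting Gram matrix with its diagonal set to zero. Then $\frac12x^\top A_hx$ is an ordinary FM with value $h_a$ at $x^a$. The matrix $B^h_{ab}=x^{a\top}A_hx^b$ satisfies
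$$\|B^h\|_n^2\le\frac{16}{k^2}\|A_h\|_F^2\le C\delta\,\|h\|_n^2. \tag{14}$$

**Step 2: bounds on a minimizer.** Take $h_a=y^a$. The resulting FM interpolates the sample, and its quadratic part at $x^a-x^b$ is $y^a+y^b-B^h_{ab}$. By (13) and (14), its objective is at most $Cs$.

A global minimizer $g$ therefore has $J(g)\le Cs$. We also have $\hat R(g)\le2J(g)$, by (2) if $\eta\le1/2$ and by Lemma 5.3 if $s\le1/168$. Hence $\hat R(g)\le C$, and Lemma 5.3 gives $\hat K(g)\le C$.

Let $Q(x)=\frac12x^\top Ax$ be the quadratic part of $g$. From now on, put $h_a=Q(\xi^a)$ and $B_{ab}=\xi^{a\top}A\xi^b$. Then
$$Q(x^a-x^b)=h_a+h_b-B_{ab},$$
and all rows and columns of $B$ sum to zero. It follows that $2\|h\|_n^2\le\hat K(g)^2\le C$.

**Step 3: comparison with a memorizing model.** Define
$$\tilde g(x)=g(x)-Q(x-\bar x)+\tfrac12x^\top A_hx .$$
The first two terms together are affine, so $\tilde g$ is an ordinary FM of embedding size $d$. It has the same training residuals $r_a$ as $g$. Put
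$$F=\lambda r_a+(1-\lambda)r_b-\lambda(1-\lambda)(h_a+h_b).$$
By (13), the mixed residuals of $g$ and $\tilde g$ are $F+\lambda(1-\lambda)B_{ab}$ and $F+\lambda(1-\lambda)B^h_{ab}$, respectively.

For fixed $\lambda$, $F$ is a function of $a$ plus a function of $b$, so it is orthogonal to $B$. The inequality $J(g)\le J(\tilde g)$ therefore gives
$$\mu_2\|B\|_n^2\le\mu_2\|B^h\|_n^2+2\|B^h\|_n\big(\mu_1\hat R(g)^{1/2}+2\mu_2\|h\|_n\big).$$
Using $\mu_1\le6\mu_2$, (14) and Step 2, we obtain $\|B\|_n^2\le C\sqrt\delta$. The second property of the sample gives
$$\|B\|_n^2=\operatorname{tr}(A\hat\Sigma A\hat\Sigma)\ge\frac{\|\Pi A\Pi\|_F^2}{36k^2}.$$
The user–item block of $\Pi A\Pi$ is the matrix $(g(i,j))$ minus its best additive approximation. This proves (7).

**Step 4: the rank-one target.** Let $g_0(i,j)=\alpha_i+\beta_j$ attain the minimum in (7). Consider a rectangle formed by two users of opposite signs and two items of opposite signs. The values of $g_0$ at its two positive cells have the same sum as those at its two negative cells. So some positive cell and some negative cell have clipped predictions $t\le t'$, respectively. Their total loss is
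$$(1-t)^2+(1+t')^2\ge2 .$$
Averaging over all such rectangles gives $R([g_0])\ge1/2$. By (7) and the triangle inequality, $R([g])^{1/2}\ge2^{-1/2}-C\delta^{1/4}$. For small $c$, this gives $R([g])\ge1/3$. ∎
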